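\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Update Order and Power Runaway under the Yates--Hanly Algorithm
in Multi-channel Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Yates--Hanly algorithm for association and power control is studied
in an uplink with $N$ base stations, each on its own channel. Mobiles
update one at a time, gains are positive, and powers are not capped. The
algorithm need not converge in this setting. We ask whether it at least
keeps the powers bounded, and find that the answer depends on the update
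order. If the SINR targets sum to at most $\sqrt N$, the powers are
bounded under every order. This is tight up to a polylogarithmic factor
even for arbitrarily small targets: for any common target $\gamma\le1$,
some $2N+O(\gamma^{-1}\sqrt N\log^{5/2}N)$ mobiles with suitable gains and
order produce unbounded powers, although the channels can carry $N/\gamma$
mobiles. If every mobile updates once per round, the powers are bounded
when the Shannon rates of the targets sum to less than $N$ bits, and can
diverge at $N+1$ bits. Under uniformly random updates, a fractional moment
of the powers stays bounded in every feasible network with a common
target. For sufficiently small mobiles, random updates also track, on time
average, the Nash equilibrium of a feasible population game.
\end{abstract}

\section{Introduction}
A mobile in a cellular network must choose a base station~(BS) and a
transmit power that meet its target signal to interference plus noise
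ratio~(SINR). A natural distributed rule is to measure the interference
at each BS, join the one that needs the least power, and transmit at that
power. The rule uses no information about the other mobiles. However, each
mobile's response adds to the interference that the others respond to, and
one must make sure that this feedback does not escalate.

For single channel networks the matter is settled. Foschini \&
Miljanic~\cite{fm} proved convergence for a fixed association.
Yates~\cite{yates} and Hanly~\cite{hanly} included the choice of BS: if
the targets are feasible, the powers converge to the least feasible power
vector, and this holds for every update order~\cite{yates}. Leung et
al.~\cite{leung} and Feyzmahdavian et al.~\cite{feyz} extended the
underlying theory of interference functions. That theory does not cover
the choice of a channel. Singh, Kumar \& Sundaresan~\cite[Section~III-B]{sks}
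point this out for networks in which each BS has its own channel. They
replace the rule by one based on broadcast loads, and analyze the resulting
congestion games. Huang et al.~\cite{hbh} treat channel selection by
exchanging interference prices.

We return to the original rule in the model of~\cite{sks}, and ask how
much load it can carry before the powers run away. The question matters
because a failure to converge can be harmless, with a few mobiles hopping
between channels, or it can drive the mobiles to their power limits in a
network with ample capacity. To our knowledge it has not been studied.

Our results are easiest to describe for small targets $\gamma_i$. The
total load is then about $\Gamma=\sum_i\gamma_i$, and $N$ channels can
carry a load of about $N$. The following statements refer to the worst
case over channel gains.
\begin{enumerate}
\item Under arbitrary update orders, the safe load is $\sqrt N$ up to a
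factor $O(\log^{5/2}N)$ (Propositions~\ref{safe} and~\ref{runaway}). If
instead a common target $\gamma\le1$ is fixed and $N$ grows, runaway is
possible with $2+o(1)$ mobiles per channel, however small $\gamma$ is.
\item If each mobile updates once per round, in an order that may vary
between rounds, the safe load is $N\ln2+O(1)$ (Proposition~\ref{rounds}
and Example~\ref{sweep}). The example includes two mobiles with target $1$.
\item Under uniformly random updates, the mean powers stay bounded for
every $\Gamma<N$. As the mobiles of such a network are split into smaller
ones, the interference approaches, in time averaged mean square, its value
at the Nash equilibrium~(NE) of the population game of~\cite{sks}
(Proposition~\ref{track}). No load broadcasts are needed.
\end{enumerate}
Thus the update order, which does not affect stability on one channel,
changes the safe load on $N$ channels by a factor of nearly $\sqrt N$.

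Section~\ref{pre} describes the model. Sections~\ref{arb}, \ref{rnd}
and~\ref{ran} treat the three kinds of update order, and
Section~\ref{con} lists the gaps that remain. A combinatorial lemma is
proved in the Appendix.

\section{Preliminaries}\label{pre}
\subsection{System Model}
There are $N$ BSs on distinct channels, and $M$ mobiles. Mobile $i$ has
target SINR $\gamma_i>0$ and power gain $h_{ij}>0$ to BS $j$. The noise
power is $\sigma^2>0$. Put $\beta_i=\gamma_i/(1+\gamma_i)$,
$B=\sum_i\beta_i$ and $\Gamma=\sum_i\gamma_i$.

A \emph{state} specifies a BS $a_i$ and a power $p_i\ge0$ for each mobile.
The received power of mobile $i$ is $q_i=h_{ia_i}p_i$, and the
\emph{level} of BS $j$ is
\[
I_j=\sigma^2+\sum_{i:a_i=j}q_i .
\]
We write $I_j^{-i}$ for this level with mobile $i$ omitted, so that
$\mathrm{SINR}_i=q_i/I_{a_i}^{-i}$. The network is \emph{feasible} if some
state meets all the targets. A set of mobiles can meet their targets at
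one BS iff their $\beta_i$ sum to less than
$1$~\cite[Proposition~III.1]{sks}. With a common target $\gamma$, a BS can
therefore carry $\lceil1/\gamma\rceil$ mobiles.

\subsection{The Yates--Hanly Algorithm}
At each time $t=1,2,\dots$ one mobile $i$ \emph{updates}, by setting
\begin{equation}\label{rule}
a_i\in\argmin_j\frac{I_j^{-i}}{h_{ij}},\qquad
p_i=\gamma_i\min_j\frac{I_j^{-i}}{h_{ij}} .
\end{equation}
The other mobiles keep their BSs and powers. Ties are broken by any fixed
rule. An update can be viewed as a \emph{departure}, which subtracts $q_i$
from a level, followed by an \emph{arrival}, which multiplies the level of
the chosen BS by $1+\gamma_i$. Just after it, $q_i=\beta_iI_{a_i}$.

\begin{definition}
An \emph{update order} is a sequence of mobiles in which each occurs
infinitely often. It \emph{proceeds in rounds} if it is a concatenation of
permutations of the mobiles, and is \emph{round-robin} if these
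permutations are all equal. Under \emph{random updates}, its terms are
independent and uniform. A trajectory exhibits \emph{runaway} if
$\sup_t\max_ip_i(t)=\infty$.
\end{definition}

If $M\le N$ there is no runaway, since an updating mobile always finds a
BS with $I_j^{-i}=\sigma^2$.

\subsection{Load Balancing}
On a logarithmic scale, rule~\eqref{rule} sends a job of size
$\ln(1+\gamma_i)$ to the shortest of $N$ queues, with offsets
$\ln h_{ij}$. Our drift arguments in Section~\ref{ran} are motivated by
the stability theory of such queues (see Foss \& Chernova~\cite{fc}). For
adversarial arrivals and departures on $N$ machines with restricted
assignment, Azar et al.~\cite{abk} showed that greedy assignment has
competitive ratio $\Theta(N^{2/3})$, and that every online rule has ratio
$\Omega(\sqrt N)$. Their adversary creates and deletes jobs at will. Here
the mobiles and their gains are fixed, and no mobile ever leaves, so a
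different construction is needed. It uses the online matching argument of
Feldman, Friedman \& Pippenger~\cite{ffp}. The estimate behind the
constant $\ln2$ in Section~\ref{rnd} is akin to Sadov's
bound for cyclic sums~\cite{sadov}.

\section{Arbitrary Update Orders}\label{arb}
\subsection{A Condition for Bounded Powers}
\begin{proposition}\label{safe}
Suppose that
\begin{equation}\label{cond}
\sum_i\gamma_i(B-\beta_i)<N,
\end{equation}
as is the case if $\Gamma\le\sqrt N$. Then there is no runaway, for any
gains, initial state and update order.
\end{proposition}
\begin{IEEEproof}
Choose $\nu>0$ with $\nu+\sum_i\gamma_i(\nu+B-\beta_i)<N$. Choose $P$ so
large that $N\sigma^2\le\nu P$ and, for all $i$ and $j$,
\[
I_j(0)\le P,\qquad q_i(0)\le\beta_iP,\qquad
p_i(0)\sum_kh_{ik}\le\gamma_i\nu P .
\]
Define the records $P_j(t)=\max\{P,I_j(0),\dots,I_j(t)\}$ and
$\bar p_i(t)=\max_{\tau\le t}p_i(\tau)$. An update sets
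$q_i=\beta_iI_{a_i}$, and records never decrease. Hence
$q_i\le\beta_iP_{a_i}$ at all times, and so
\[
\sum_j\frac{I_j^{-i}(t)}{P_j(t)}\le\nu+B-\beta_i .
\]
The power chosen in an update satisfies $h_{ij}p_i\le\gamma_iI_j^{-i}$ for
\emph{every} $j$. Divide by the record $P_j$ just before the update, and
sum over $j$. Since records never decrease, we obtain
\begin{equation}\label{rec}
\bar p_i(t)\sum_j\frac{h_{ij}}{P_j(t)}\le\gamma_i(\nu+B-\beta_i)
\quad\text{for all $i$ and $t$.}
\end{equation}
Suppose that $P_j(t)>P$ for all $j$ at some time $t$. Each $P_j(t)$ is then
a level that was attained, so $P_j(t)\le\sigma^2+\sum_ih_{ij}\bar p_i(t)$.
Dividing by $P_j(t)$, summing over $j$ and using~\eqref{rec} gives
$N\le\nu+\sum_i\gamma_i(\nu+B-\beta_i)$, a contradiction. Thus some BS $j$
has $I_j(t)\le P$ for all $t$, and mobile $i$ never chooses a power above
$\gamma_iP/h_{ij}$.
\end{IEEEproof}

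Since $\gamma_i\beta_i=\gamma_i-\beta_i$, condition~\eqref{cond} can be
written as $(\Gamma+1)(B-1)<N-1$. For $N=1$ it is exactly feasibility.
For $N\ge2$ too, the right side of~\eqref{cond} cannot be increased.

\begin{example}\label{big}
Let $N\ge2$ and $0<c\le1/N$. Mobile $0$ has target $1/c$ and unit gains.
For $1\le j\le N$, mobile $j$ has target $c$, gain $2+1/c$ to BS $j$, and
unit gain to the other BSs. The network is feasible, since mobiles
$1,\dots,N$ fit on one BS. Start with zero powers and mobile $j$ at BS $j$,
and write $x_j=\sigma^2+q_j$. When mobile $0$ updates, it joins a BS $j$
with the least $x_j$, and $q_0=x_j/c$. Let mobile $j$ update next. It
measures $\sigma^2+x_j/c\le(1+1/c)x_j$ and stays, and $x_j$ increases by
$(1+c)\sigma^2$. Repeating these two steps gives runaway. The left side
of~\eqref{cond} is at most $N+Nc+N^2c^2$, which tends to $N$ as $c\to0$.
\end{example}

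\subsection{Single Class Traffic}
Example~\ref{big} relies on a mobile with a large target, whereas CDMA
voice targets are small. We now show that the square root law persists
for equal and arbitrarily small targets.

\begin{proposition}\label{runaway}
There is an absolute constant $C$ such that, for all $N\ge4$ and
$0<\gamma\le1$, some network with $N$ BSs and
\[
M\le2N+C\gamma^{-1}\sqrt N\,(\log_2N)^{5/2}
\]
mobiles, all with target $\gamma$, exhibits runaway from zero initial
powers under some update order.
\end{proposition}

By Proposition~\ref{safe} and the observation on $M\le N$, runaway requires
$M>\max\{N,\sqrt N/\gamma\}$. The least possible $M$ is thus determined
within a factor $O(\log^{5/2}N)$ uniformly in $\gamma\le1$, and within a
factor $2+o(1)$ for fixed $\gamma$. For $\gamma<1/2$ and large $N$, the
network of Proposition~\ref{runaway} is feasible.

The idea is as follows. A few \emph{holders} at each BS keep its level
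above a floor by not updating. To double the floor, we lift one BS at a
time far above it, and then let its holders update. The lifting is done by
\emph{movers}, each of which serves many BSs. A mover joins a BS only if
the other BSs that it serves are at least as high, so these must be lifted
first. A few \emph{boosters} at each BS supply the last step of such a
lift, which makes the recursion terminate. Since mobiles cannot be
switched off, one BS is used to park those that are idle.

\subsubsection{The Network}
Call one BS $0$, and let $V$ be the set of the others. Put
$\ell=\log_2N$ and $m=\lceil\ell/(\gamma\sqrt N)\rceil$. Then
$\ell/\sqrt N\le m\gamma\le1+\ell/2\le\ell$. Let $k\ge1$ be the least
integer with $m\gamma2^k\ge\ell$, and put
\[
K=2^k,\qquad\Lambda=(1+\gamma)^{mK},\qquad H=(1+\gamma)^m\Lambda .
\]
We have $m\gamma K\le2\ell$, and hence $K\le2\sqrt N$. Since
$1+\gamma\ge2^\gamma$, we also have
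\begin{equation}\label{amp}
\Lambda\ge N\ge4,\qquad m\gamma(\Lambda-2)\ge\ell(N-2)/\sqrt N\ge2 .
\end{equation}
Finally, put $d=\lceil\ell\rceil+6$, $b=\lceil\sqrt{dN}/K\rceil$ and
$s=bK(k+1)$. Note that $\sqrt{dN}\le bK\le2\sqrt{dN}$.

Given a family $\mathcal A$ of subsets of $V$, called \emph{blocks}, a
\emph{matching on} $U\subseteq V$ is an injective map
$\mu:U\to\mathcal A$ with $j\in\mu(j)$ for all $j\in U$. A set may occur
in $\mathcal A$ several times, and its copies count as distinct blocks.
The following lemma is proved in the Appendix.

\begin{lemma}\label{blocks}
For each $r=0,\dots,k$ there is a family $\mathcal A_r$ of at most
$8s+dN/(b2^r)$ blocks, each of size at most $b2^r$, and a class of
matchings into $\mathcal A_r$, called \emph{good}, with these properties.
The empty matching is good. A good matching on $U$ extends to a good
matching on any $U'$ with $U\subseteq U'\subseteq V$ and $|U'|\le s$.
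\end{lemma}

The network has the following mobiles.
\begin{itemize}
\item Each $j\in V$ has $m$ holders and $m$ boosters, with \emph{access
set} $\{j\}$.
\item Each block $A\in\mathcal A_r$, $0\le r\le k$, has $m2^r$ movers,
with access set $A$.
\item There are $n=\lceil1/\gamma\rceil+1$ \emph{pumps}, which control the
level of BS $0$.
\end{itemize}
The number of movers is at most
\[
16mKs+\frac{m(k+1)dN}{b}\le33\,mK(k+1)\sqrt{dN}
\le\frac{66\,\ell(k+1)\sqrt{dN}}{\gamma},
\]
and there are at most $2N+2\ell\sqrt N/\gamma$ holders and boosters. As
$k$ and $d$ are $O(\ell)$, the total $M$ is as claimed.

Holders, boosters and movers are called \emph{workers}. A worker has gain
$H$ to its access set, $1$ to the rest of $V$, and $G$ to BS $0$. A pump
has gain $1$ to $V$ and $3G$ to BS $0$. To specify $G$, let
$\lambda=(n-2)\gamma<1$ and $R=2+n\gamma/(1-\lambda)$. Take any $G>0$ and
$X_0\ge\sigma^2$ with
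\begin{equation}\label{GX}
GX_0\ge HR(1+\gamma)^M\sigma^2 .
\end{equation}

\subsubsection{Parking}
A booster or mover at BS $0$ is said to be \emph{parked}. Holders will
always remain at their own BS. The \emph{base} of $j\in V$ is $\sigma^2$
plus the received power of its holders. A state \emph{has floor} $X$ if
all the bases are at least $X$ and all the pumps are at BS $0$. It is
\emph{ready at} $X$ if, in addition, $\sigma^2$ plus the received power of
the pumps is at least $GX$.

\begin{lemma}\label{park}
Consider a state with floor $X\ge X_0$. Let $S$ be a set of boosters and
movers that includes all the parked ones. A finite sequence of updates,
involving exactly the pumps and the members of $S$, leads to a state that
is ready at $X$ and in which all the members of $S$ are parked.
\end{lemma}
\begin{IEEEproof}
We use two facts about pumps that update cyclically and stay at BS $0$.

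(a) If all $n$ pumps do so, their least received power increases by at
least $\gamma\sigma^2$ per cycle, because $(n-1)\gamma\ge1$. Hence
$I_0\to\infty$.

(b) If fewer than $n$ do so, and no other mobile is at BS $0$, any excess
of their largest received power over $\gamma\sigma^2/(1-\lambda)$ is
multiplied by at most $\lambda$ per cycle. Hence $I_0<R\sigma^2$ eventually.

\emph{Step 1.} Take a parked worker $i$. Update the pumps cyclically, with
an update of $i$ before each pump update, until $i$ leaves BS $0$. If $i$
has just stayed, then $I_0\le2I_0^{-i}\le2G\min_{j\in V}I_j$, so the next
pump stays too. The levels in $V$ do not change meanwhile, so by~(a) this
inequality cannot persist, and $i$ leaves. Repeat until no worker is
parked.

\emph{Step 2.} Update the pumps cyclically until one leaves, as it must
by~(a). Continue with the pumps that remain at BS $0$, dropping any that
leave, until $I_0<R\sigma^2$. This happens by~(b).

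\emph{Step 3.} Update each pump and each member of $S$ once. Throughout,
$I_0<R(1+\gamma)^M\sigma^2\le GX/H$ by~\eqref{GX}. On the other hand, each
of these mobiles $i$ has $I_j^{-i}/h_{ij}\ge X/H$ for all $j\in V$. So they
all choose BS $0$. The workers there contribute less than $GX$ to $I_0$.

\emph{Step 4.} Update the pumps cyclically as long as $I_0<2GX$. They stay,
since $I_0/(3G)<X$. By~(a) the step ends, and the state is then ready at
$X$.
\end{IEEEproof}

Conversely, consider a state that is ready at $X$, and a parked worker $i$.
Every BS $j'$ outside its access set, including BS $0$, has
$I_{j'}^{-i}/h_{ij'}\ge X$. Suppose that $j$ has strictly the least level in
its access set, and that $I_j<HX$. An update then moves $i$ to $j$,
multiplies $I_j$ by $1+\gamma$, and leaves the state ready at $X$. We call
this \emph{inserting} $i$ at $j$.

\subsubsection{Lifting a BS}
Fix $X\ge X_0$, and put $y_u=(1+\gamma)^{mu}X$ for $0\le u\le K$. Thus
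$y_u\le\Lambda X<HX$. Let $2^{r(u)}$ be the largest power of two dividing
$u\ge1$, and let $w(u)=\sum_{v=1}^ub2^{r(v)}$. Then
\begin{equation}\label{stack}
w(K)=bK(1+k/2)\le s-1 .
\end{equation}
An \emph{allocation on} $U$ consists of good matchings
$\mu_r:U\to\mathcal A_r$, $0\le r\le k$. The \emph{team} of $j\in U$
consists of the boosters of $j$ and the movers of the blocks
$\mu_0(j),\dots,\mu_k(j)$. Distinct BSs have disjoint teams. For
$F\subseteq U$, a state is \emph{$F$-tidy} if it is ready at $X$, and every
booster or mover that is not parked is at a BS in $F$ to whose team it
belongs.

\begin{lemma}\label{lift}
Let $0\le u\le K$, and fix an allocation on a set $U$ with
$|U|+w(u)\le s$. Let $F\subseteq U$ and $j\in U\setminus F$. Consider an
$F$-tidy state in which every BS in $F$ has level at least $y_u$. Finitely
many updates lead to a state, ready at $X$, such that:
\begin{enumerate}
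\item the mobiles at the BSs in $V$, and their powers, are unchanged,
except that $j$ may have gained some movers;
\item these movers belong to blocks $\mu_r(j)$ for which $2^r$ occurs in
the binary expansion of $u$;
\item $I_j\ge y_u$, and $I_j<(1+\gamma)y_u$ if $j$ has gained a mover.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use strong induction on $u$. For $u=0$ no update is needed. Let
$u\ge1$, $r=r(u)$ and $A=\mu_r(j)$. The set $U'=U\cup A$ satisfies
\[
|U'|+w(u-1)\le|U|+b2^r+w(u-1)\le s .
\]
Extend the allocation to $U'$ by Lemma~\ref{blocks}. The induction
hypothesis is available on $U'$ for every index less than $u$.

Let $E=A\setminus(F\cup\{j\})$, and treat the BSs $j'\in E$ in turn. Apply
the hypothesis to $j'$ with index $u-1$, after enlarging $F$ by the members
of $E$ already treated. This gives $I_{j'}\ge y_{u-1}$. The $m$ boosters of
$j'$ are parked. Insert them one at a time as long as $I_{j'}<y_u$; there
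are enough, since $y_u=(1+\gamma)^my_{u-1}$. At the end, the state is
$(F\cup E)$-tidy, and all the BSs in $F\cup E$ have level at least $y_u$.

Next apply the hypothesis to $j$, with index $u-2^r$ and the set $F\cup E$.
This gives $I_j\ge y_{u-2^r}$. The binary expansion of $u-2^r$ is that of
$u$ with $2^r$ deleted. So no mover of $A$ is at $j$, and since these
$m2^r$ movers belong to no other team, they are all parked. Insert them at
$j$ one at a time as long as $I_j<y_u$. This is possible because every
other BS in $A$ has level at least $y_u$, and there are enough of them to
reach $y_u$. Properties 2) and 3) now hold.

Finally, apply Lemma~\ref{park}, with $S$ consisting of the parked workers
and the boosters and movers at the BSs in $E$. This gives property 1).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{runaway}]
Take $X_0=\sigma^2$ and choose $G$ by~\eqref{GX}. Start with zero powers,
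the holders at their own BSs, and all other mobiles at BS $0$. This state
has floor $X_0$. By Lemma~\ref{park} we can make it ready at $X_0$, with
all boosters and movers parked. We show how to pass from such a state at
$X$ to such a state at $2X$.

Treat in turn each $j\in V$ whose base is less than $2X$.
By~\eqref{stack}, Lemma~\ref{lift} applies with $u=K$, $U=\{j\}$ and
$F=\emptyset$. It yields $\Lambda X\le I_j<(1+\gamma)\Lambda X$, and the
movers contribute more than $(\Lambda-2)X$ to $I_j$. Update the $m$
holders of $j$ once each. Each measures less than
$(1+\gamma)^m\Lambda X=HX$ at $j$, and so stays. Its new received power
exceeds $\gamma(\Lambda-2)X$. By~\eqref{amp}, the base of $j$ now exceeds
$2X$. Park the movers by Lemma~\ref{park}.

When all such $j$ have been treated, the state has floor $2X$, and
Lemma~\ref{park} makes it ready at $2X$. Repeating this, all the bases tend
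to infinity. The holders must then update infinitely often, and
Lemma~\ref{park} ensures that the other mobiles do so too.
\end{IEEEproof}

\begin{remark}
The gain $G$ just used is exponential in $\Gamma$. Alternatively,
\eqref{GX} allows $G=1$ with a large initial floor $X_0$. The same proof
then gives runaway from large initial powers with all gains in $[1,N^5]$,
since $H\le e^{3\ell}$.
\end{remark}

\section{Updates in Rounds}\label{rnd}
In the construction above, some mobiles update far more often than others.
Once this is ruled out, the safe load is linear in $N$. The appropriate
measure of load is the Shannon rate $\log_2(1+\gamma_i)$ of a target.

\begin{proposition}\label{rounds}
If $\sum_i\log_2(1+\gamma_i)<N$ and the update order proceeds in rounds,
then there is no runaway, for any gains and initial state.
\end{proposition}
\begin{IEEEproof}
Let $r=\sum_i\log_2(1+\gamma_i)$ and $\Pi=\prod_jI_j$. Within a round,
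neither $\Pi$ nor any level grows by more than a factor $2^N$.

Fix a round, with initial levels $I_j$ and final levels $I_j'$. Let $r_j$
be the part of $r$ due to the mobiles that choose BS $j$ in this round. Let
$Q_j$ be the received power of those that have chosen it so far. The next
such mobile $i$ measures at most $I_j+Q_j$, so its arrival multiplies
$I_j+Q_j$ by at most $1+\gamma_i$. At the end of the round every mobile has
updated, and so
\[
I_j'-\sigma^2=Q_j\le(2^{r_j}-1)I_j\le4^{r_j-1}I_j .
\]
The last inequality is $(2^{r_j-1}-1)^2\ge0$. Multiplying over $j$,
\begin{equation}\label{prod}
\prod_j(I_j'-\sigma^2)\le4^{r-N}\prod_jI_j .
\end{equation}
Choose $C>\sigma^2$ with $(1-\sigma^2/C)^N\ge4^{r-N}$, and call a state
\emph{low} if some level is less than $C$. By~\eqref{prod}, a round that
does not end in a low state does not increase $\Pi$. In a round that starts
in a low state, one level stays below $2^NC$. Each mobile $i$ then chooses
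a power of at most $\gamma_i2^NC/\min_jh_{ij}$, so the round ends with
$\Pi$ at most a constant $C'$. Take $C'\ge\Pi(0)$. By induction, between
rounds we have $\Pi\le C'$ in states that are not low, and $\Pi\le2^NC'$ in
low states. As every level is at least $\sigma^2$, all the levels are
bounded.
\end{IEEEproof}

The next example shows that the condition is tight to within one bit for
the whole network. All but two of its mobiles can be arbitrarily small,
and its gains lie in $[1/2,2]$.

\begin{example}\label{sweep}
Let $N\ge2$, $n\ge1$ and $\gamma=2^{1/n}-1$. For $1\le g<N$ and
$1\le u\le n$, mobile $(g,u)$ of \emph{group} $g$ has target $\gamma$, gain
$(1+\gamma)^{n-u}$ to BS $g$, and gain $(1+\gamma)^{u-1}$ to BS $g+1$. Two
further mobiles $e_1$ and $e_N$ have target $1$, and unit gain to BS $1$
and BS $N$ respectively. All other gains are $1/2$. The rates sum to $N+1$
bits. Odd rounds use the order
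\[
e_1,\ (1,1),\dots,(1,n),\ (2,1),\dots,(N-1,n),\ e_N,
\]
and even rounds use its reverse. Take $\sigma^2=1$.

Suppose that an odd round $\tau$ starts as follows: each mobile of group
$g$ is at BS $g$ with power $\gamma(\tau-1)$, mobile $e_N$ is at BS $N$
with power $\tau-1$, and $e_1$ is at BS $1$. For $\tau=1$ this can be
arranged with zero powers. Each group has received power $\tau-1$, so
$e_1$ measures $\tau$ at every BS. It stays, with power $\tau$.

We claim that each $(g,u)$ then moves to BS $g+1$ with power $\gamma\tau$.
Assume this for the earlier mobiles, and put $\eta=(1+\gamma)^{n-u}<2$. At
BS $g+1$ the mobile measures $\tau(1+\gamma)^{u-1}$, and needs power
$\gamma\tau$. At BS $g$ it measures the noise, the received power $\tau$
of the preceding group (or of $e_1$), and the rest of its own group. The
total is
\[
1+\tau+(\tau-1)(\eta-1)=\tau\eta+2-\eta>\tau\eta,
\]
so it needs more than $\gamma\tau$. Every other BS has level at least
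$\tau$, and needs at least $2\gamma\tau$. This proves the claim. Finally,
$e_N$ measures $\tau+1$ at every BS, and stays.

The resulting state is the mirror image of the assumed one, with $\tau+1$
in place of $\tau$. By symmetry the powers grow without bound.

The network is feasible if $n\ge2$ and $N\ge7$. Indeed, give $e_1$ and
$e_N$ one BS each. Since $n\gamma\le2(\sqrt2-1)<5/6$, the remaining BSs can
carry at least $6n(N-2)/5\ge n(N-1)$ mobiles of target $\gamma$.
\end{example}

With unequal targets, feasibility does not prevent runaway even under a
round-robin order.

\begin{example}
Take two BSs. Mobile $0$ has target $100$ and unit gains, and updates first
in each round. Each BS has two \emph{residents} with target $1/4$, gain
$10^8$ to it, and unit gain to the other BS. The network is feasible, since
the four residents fit on one BS. Start from zero powers, and suppose for
now that residents stay at their own BS. Let $x_j$ be $\sigma^2$ plus their
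received power at BS $j$ at the start of a round.

At that time, the resident that updates later has at least a quarter of the
received power of the earlier one. So the earlier one measures at least
$x_j/5$, and $x_j/20\le I_j\le101(5/4)^2x_j<200x_j$ throughout the round.
Mobile $0$ joins a BS with the least $x_j$. The round multiplies this $x_j$
by a factor in $[50,200]$, and the other by a factor in $[1/20,2]$. Hence
$x_1$ and $x_2$ remain within a factor $4000$ of each other, and the levels
within a factor $4000^2<10^8$. The residents therefore do stay, and
$x_1x_2$ grows by a factor of at least $5/2$ per round.
\end{example}

\section{Random Updates}\label{ran}
Under random updates every finite sequence of updates eventually occurs.
We therefore bound moments of the powers rather than sample paths. For a
function $W$ of the state, let $\mathcal DW$ be the sum over $i$ of the
changes in $W$ caused by an update of mobile $i$. The conditional expected
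change in one step is $\mathcal DW/M$. The initial state is arbitrary.

\subsection{Discrete Mobiles}
\begin{proposition}\label{moment}
Suppose that $M>N$ and
\begin{equation}\label{geo}
\frac1M\sum_i\ln(1+\gamma_i)<\ln\frac M{M-N} .
\end{equation}
Then, under random updates, there is a $\theta\in(0,1)$ such that
$\sup_t\E[p_i(t)^\theta]<\infty$ for all $i$.
\end{proposition}

For a common target, \eqref{geo} is equivalent to $B<N$, which is necessary
for feasibility. Together with the case $M\le N$, the proposition thus
covers every feasible single class network.

\begin{IEEEproof}
Let $\kappa=\max_{i,j,k}h_{ij}/h_{ik}$ and $Y=\min_jI_j$. For
$\theta\in(0,1)$ define
\[
W=\sum_jI_j^\theta,\qquad
A=\kappa^\theta\sum_i\big((1+\gamma_i)^\theta-1\big),\qquad
\varphi(f)=1-(1-f)^\theta .
\]
The BS $j$ chosen by mobile $i$ has $I_j^{-i}\le\kappa Y$. So arrivals
contribute at most $AY^\theta$ to $\mathcal DW$. Departures contribute
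$-D$, where $D=\sum_iI_{a_i}^\theta\varphi(f_i)$ and $f_i=q_i/I_{a_i}$.

The function $\varphi$ is increasing and convex, with
$\varphi(f)\ge\theta f$. Also, the $f_i$ at BS $j$ sum to $1-\sigma^2/I_j$.
These facts and Jensen's inequality give
\[
D\ge\theta(W-N\sigma^{2\theta}),\qquad
D\ge Y^\theta M\varphi\Big(\frac NM\Big(1-\frac{\sigma^2}Y\Big)\Big).
\]
As $\theta\to0$, we have $A/\theta\to\sum_i\ln(1+\gamma_i)$ and
$\varphi(N/M)/\theta\to\ln(M/(M-N))$. By~\eqref{geo} we can fix $\theta$
with $A<M\varphi(N/M)$. The second bound on $D$ then provides
$\delta\in(0,1)$ and $Y_0$ such that $AY^\theta\le(1-\delta)D$ whenever
$Y\ge Y_0$. In every state, therefore,
\[
\mathcal DW\le AY_0^\theta-\delta D
\le AY_0^\theta+\delta\theta N\sigma^{2\theta}-\delta\theta W .
\]
It follows that $\E W(t)$ is bounded. Since $p_i\le I_{a_i}/h_{ia_i}$, the
proof is complete.
\end{IEEEproof}

\subsection{Comparison with a Continuum of Mobiles}
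Bounded powers are of little use if the targets are badly missed. We now
show that this does not happen when the mobiles are small.

Assume $\Gamma<N$. Regard each mobile $i$ as a class of unit mass and SINR
density $\gamma_i$ in the population game of~\cite{sks}. That game has an
NE, and the BS loads are the same at all its
NEs~\cite[Propositions~IV.2 and~IV.3]{sks}. Explicitly, there are
$x_{ij}\ge0$ with $\sum_jx_{ij}=1$ such that the spare capacities
$\epsilon_j=1-\sum_i\gamma_ix_{ij}$ are positive, and the levels
$I_j^*=\sigma^2/\epsilon_j$ satisfy
\begin{equation}\label{ne}
x_{ik}>0\quad\Longrightarrow\quad
I_k^*/h_{ik}\le I_j^*/h_{ij}\ \text{ for all }j .
\end{equation}
Put $\epsilon=\min_j\epsilon_j$, $\bar\gamma=\max_i\gamma_i$ and
$\eta=8\bar\gamma/\epsilon^3$. Splitting a mobile into smaller ones, with
the same gains and the same total target, leaves $\epsilon$ and the $I_j^*$
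unchanged. So $\eta\to0$ in the continuum limit. Write
$\langle Z\rangle=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\E Z(t)$ and
$[x]^+=\max(x,0)$.

\begin{proposition}\label{track}
Let $\Gamma<N$. Under random updates, $\sup_t\E\,p_i(t)<\infty$ for all
$i$. If moreover $\eta\le1$, then
\[
\Big\langle\frac1N\sum_j\Big(\frac{I_j}{I_j^*}-1\Big)^2\Big\rangle\le\eta,
\qquad
\Big\langle\frac1N\sum_i[\gamma_i-\mathrm{SINR}_i]^+\Big\rangle\le\sqrt\eta .
\]
\end{proposition}
\begin{IEEEproof}
Let $z_j=I_j/I_j^*$ and $v_i=q_i/I_{a_i}^*$, so that
\begin{equation}\label{dep}
\sum_{i:a_i=j}v_i=z_j-\epsilon_j .
\end{equation}
Let $\zeta_i=I_j^{-i}/I_j^*$, where $j$ is the BS that mobile $i$ would
choose. Its update replaces $v_i$ by $\gamma_i\zeta_i$. If $x_{ik}>0$,
then~\eqref{rule} and~\eqref{ne} give $\zeta_i\le I_k^{-i}/I_k^*\le z_k$.
Hence, for every nondecreasing $\psi$ on $(0,\infty)$,
\begin{equation}\label{arr}
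\sum_i\gamma_i\psi(\zeta_i)\le\sum_{i,k}\gamma_ix_{ik}\psi(z_k)
=\sum_k(1-\epsilon_k)\psi(z_k).
\end{equation}

\emph{Mean powers.} By~\eqref{dep} and~\eqref{arr},
$\mathcal D\sum_jz_j\le\sum_j\epsilon_j(1-z_j)\le N-\epsilon\sum_jz_j$. So
the mean levels, and hence the mean powers, are bounded.

\emph{Levels.} Let $\phi(z)=z^2/2-\ln z$ and
$L=\sum_j\phi(z_j)+\epsilon^{-2}\sum_iv_i^2\ge0$. Normalized levels are at
least $\epsilon$, even after a departure, and $\phi''\le2\epsilon^{-2}$ on
$[\epsilon,\infty)$. Apply Taylor's theorem to the departure and then to
the arrival. An update of mobile $i$ changes $L$ by at most
\[
-v_i\phi'(z_{a_i})+\gamma_i\zeta_i\phi'(\zeta_i)
+2\epsilon^{-2}\gamma_i^2\zeta_i^2 .
\]
Both $z\phi'(z)=z^2-1$ and $z^2$ are increasing. So~\eqref{dep}
and~\eqref{arr} yield
\[
\mathcal DL\le-\sum_j\epsilon_j(z_j-1)\phi'(z_j)
+2\bar\gamma\epsilon^{-2}\sum_jz_j^2 .
\]
Using $(z-1)\phi'(z)\ge(z-1)^2$, $z^2\le2(z-1)^2+2$ and $\eta\le1$, we get
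\[
\mathcal DL\le\frac\epsilon2\Big(\eta N-\sum_j(z_j-1)^2\Big).
\]
Taking expectations and averaging over time proves the first bound.

\emph{Targets.} Let $Z=\sum_i[v_i-\gamma_i]^+$. By~\eqref{arr},
$\mathcal DZ\le-Z+\sum_j[z_j-1]^+$. Let $f_i=v_i/z_{a_i}$, which is at most
$\mathrm{SINR}_i$. By~\eqref{dep} and $\Gamma=\sum_j(1-\epsilon_j)$,
\begin{align*}
\sum_i[\gamma_i-f_i]^+
&=\sum_i(\gamma_i-f_i)+\sum_i[f_i-\gamma_i]^+\\
&\le\sum_j\frac{\epsilon_j}{z_j}(1-z_j)
+Z+\sum_j\frac{z_j-\epsilon_j}{z_j}[1-z_j]^+\\
&\le Z+\sum_j[1-z_j]^+\ \le\ \sum_j|z_j-1|-\mathcal DZ .
\end{align*}
Since $Z\ge0$, we have $\langle-\mathcal DZ\rangle\le0$. The second bound
now follows from the first and the Cauchy--Schwarz inequality.
\end{IEEEproof}

\section{Conclusion}\label{con}
We studied when the Yates--Hanly algorithm keeps the powers bounded on $N$
channels with one BS each. For small mobiles, the safe load is about
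$\sqrt N$ under arbitrary update orders and about $N\ln2$ under updates in
rounds. Under random updates the mean powers are bounded at every load
below $N$. Giving the mobiles independent Poisson clocks of equal rate is
therefore a simple safeguard.

Some gaps remain. The bounds for arbitrary orders and a common target
differ by a factor $O(\log^{5/2}N)$, or $2+o(1)$ for a fixed target. For a
round-robin order and small mobiles, we do not know whether the constant
$\ln2$ can be raised. We have also not treated networks with several BSs
per channel.

\appendix[Proof of Lemma~\ref{blocks}]
Let each BS in $V$ join $d$ of $8s$ bins, chosen independently and
uniformly with replacement. For $1\le t\le2s$, the probability that some
$t$ BSs together use fewer than $2t$ bins is at most
\[
N^t\binom{8s}{2t}\Big(\frac t{4s}\Big)^{dt}
\le\Big[Ne^2\Big(\frac t{4s}\Big)^{d-2}\Big]^t
\le\Big(\frac{e^2}{16}\Big)^t .
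\]
These bounds sum to less than $1$, so we can fix an outcome in which none
of the events occurs. Form $\mathcal A_r$ by cutting each bin into as few
pieces of size at most $b2^r$ as possible. There are at most
$8s+dN/(b2^r)$ pieces, and every $T\subseteq V$ with $|T|\le2s$ meets at
least $2|T|$ of them.

The rest is the argument of Feldman, Friedman \& Pippenger~\cite{ffp},
included for completeness. Given a matching on $U$ and a set
$T\subseteq V\setminus U$, let $\Delta(T)$ be the number of unused blocks
that meet $T$, minus $|T|$. Call the matching good if $\Delta(T)\ge0$
whenever $|T|\le2s$. The empty matching is good. It suffices to extend a
good matching with $|U|<s$ to one more BS $j$.

Call $T$ \emph{tight} if $|T|\le2s$ and $\Delta(T)=0$. For $|T|\le2s$ we
have $\Delta(T)\ge|T|-|U|$, so tight sets have at most $s$ elements. The
function $\Delta$ is submodular. Hence, for tight $T$ and $T'$,
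\[
0\le\Delta(T\cup T')\le\Delta(T)+\Delta(T')-\Delta(T\cap T')\le0,
\]
and $T\cup T'$ is tight. The union $T^*$ of all the tight sets that avoid
$j$ is therefore tight. Since $\Delta(T^*\cup\{j\})\ge0$, some unused block
contains $j$ and misses $T^*$. Match $j$ to that block. For sets avoiding
$j$, this leaves $\Delta$ unchanged if the set is tight, and lowers it by
at most one otherwise. The extended matching is thus good.
\hfill\IEEEQED

\end{document}
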